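# A Short Proof of High-Dimensional Consistency of KOO Methods in Multivariate Linear Regression Models with Covariance Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujikoshi and Sakurai (2022) stated three consistency theorems for the knock-one-out (KOO) method in normal multivariate regression, one each for a scalar, a diagonal and a uniform covariance matrix. We prove them together, using one tail bound for the central chi-square distribution and two deterministic inequalities. We keep their assumptions of a finite true model and sufficiently strong signals, and their framework $p/n\to c_1\in(0,1)$, $k/n\to c_2\in[0,1)$, $c_1+c_2<1$. Here $n$ is the sample size, and $p$ and $k$ are the numbers of responses and explanatory variables. The proof covers every penalty $d=o(n)$ with $\liminf d>1/(1-c_2)$, including the penalties of order $n^a$, $0<a<1$, treated in the original proofs. Read literally, the original penalty condition also allows $d$ to be arbitrarily close to $n/(n-k-2)$. We show that consistency can then fail, so that a margin is needed.

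*AMS subject classification:* primary 62H12; secondary 62J05

*Key Words and Phrases:* Chi-square tail bound, Covariance structures, KOO methods, Multivariate linear regression, Selection consistency.

## 1. Introduction

Let $\mathbf Y$ be an $n\times p$ matrix of responses, and let $\mathbf X=(\boldsymbol x_1,\dots,\boldsymbol x_k)$ be a nonrandom $n\times k$ matrix of rank $k<n$. The normal multivariate regression model is

$$\mathbf Y=\mathbf X\boldsymbol\Theta+\mathbf Z\boldsymbol\Sigma^{1/2},\tag{1.1}$$

where $\boldsymbol\Theta=(\boldsymbol\theta_1,\dots,\boldsymbol\theta_k)'$, $\boldsymbol\Sigma$ is positive definite, and the entries of $\mathbf Z$ are independent $\mathrm N(0,1)$ variables. The aim is to recover the subset $\boldsymbol j_*=\{j\mid\boldsymbol\theta_j\ne\mathbf 0\}$ of $\boldsymbol\omega=\{1,\dots,k\}$.

For the model using the variables in $\boldsymbol j\subset\boldsymbol\omega$, let $\mathrm{GIC}_{\boldsymbol j}$ be $-2$ times the maximized log-likelihood plus $d$ times the number of parameters. The KOO method keeps a variable when deleting it from the full model increases this criterion:

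$$\widehat{\boldsymbol j}=\{j\in\boldsymbol\omega\mid T_j>0\},\qquad T_j=\mathrm{GIC}_{\boldsymbol\omega\setminus j}-\mathrm{GIC}_{\boldsymbol\omega}.\tag{1.2}$$

It is called consistent if $\Pr(\widehat{\boldsymbol j}=\boldsymbol j_*)\to1$.

The method originates in Zhao et al. (1986) and Nishii et al. (1988). For unrestricted $\boldsymbol\Sigma$, high-dimensional results were obtained by Bai et al. (2018), Oda and Yanagihara (2020) and Bai et al. (2023). Their statistics differ from those arising under a covariance structure. Structured covariance matrices were treated by Sakurai and Fujikoshi (2020) for fixed $k$, and by Fujikoshi and Sakurai (2022), hereafter FS, for growing $k$.

Theorems 4.1, 5.1 and 6.1 of FS concern the scalar, diagonal and uniform structures, respectively. Their proofs, the only ones we know, take the structures one at a time. False inclusions are controlled through moments of ratios of independent chi-square variables, and false exclusions through noncentral chi-square variables. In the diagonal case the bound (5.10) of FS is of order $pk\,n^{-2a\ell}$ when $d\asymp n^a$ and the $2\ell$th moment is used. Thus, when $c_2>0$, that argument needs moments of order greater than $2/a$.

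In this paper we show that, under the signal and penalty conditions of Section 3, the KOO method is correct whenever certain central chi-square variables are close to their means. The argument is the same for all three structures. It uses no noncentral distribution, no moment of a ratio, and no independence between the chi-square variables. Bounding the noise on one event and then arguing deterministically is a standard device in thresholding and support recovery (see, e.g., Donoho and Johnstone (1994), Obozinski et al. (2011)). Our contribution is the pair of inequalities (3.3) and (3.4), which apply this device to the structured KOO statistics.

One hypothesis of FS needs an interpretation. Their penalty condition is printed as a lower bound together with $d=O(n^a)$, while their proofs use $d\asymp n^a$. We prove the theorems for these penalties, and more generally for all $d=o(n)$ with $\liminf d>1/(1-c_2)$. With only the printed inequalities and no margin, the statements are false.

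Section 2 fixes notation and puts the three statistics in a common form. Section 3 contains the main argument, and Section 4 deduces the three theorems. Section 5, which is not needed for the proof, shows that a margin in the penalty is necessary. Section 6 gives some remarks.

## 2. Notations and Preliminaries

Put $m=n-k$, and write $\|\cdot\|$ for the Euclidean or Frobenius norm. We consider covariance matrices of the form

$$\boldsymbol\Sigma=\sum_{g=1}^G\lambda_g\mathbf Q_g,\qquad \lambda_1,\dots,\lambda_G>0\ \text{ unknown}.\tag{2.1}$$

Here the $\mathbf Q_g$ are known, mutually orthogonal projection matrices, with ranks $q_g\ge1$ and sum $\mathbf I_p$. The three structures of FS are the following special cases.

1. Scalar, $\boldsymbol\Sigma=\sigma^2\mathbf I_p$: take $G=1$ and $\mathbf Q_1=\mathbf I_p$.
2. Diagonal, $\boldsymbol\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$: take $G=p$, and let $\mathbf Q_g$ project onto the $g$th coordinate.
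3. Uniform, $\boldsymbol\Sigma=\sigma^2\{(1-\rho)\mathbf I_p+\rho\mathbf 1_p\mathbf 1_p'\}$: take $G=2$, $\mathbf Q_2=p^{-1}\mathbf 1_p\mathbf 1_p'$ and $\mathbf Q_1=\mathbf I_p-\mathbf Q_2$. Then $\lambda_1=\sigma^2(1-\rho)$ and $\lambda_2=\sigma^2\{1+(p-1)\rho\}$.

We first compute $T_j$. This is the likelihood calculation of FS, done once for (2.1), with the rank-one notation of Bai et al. (2023, Section 2.1).

Let $\mathbf X_{\boldsymbol j}$ consist of the $k_{\boldsymbol j}$ columns of $\mathbf X$ indexed by $\boldsymbol j$, and let $\mathbf P_{\boldsymbol j}$ be the orthogonal projection onto their span. For the model $\boldsymbol j$, $-2$ times the log-likelihood is

$$np\log2\pi+\sum_g\left\{nq_g\log\lambda_g+\lambda_g^{-1}\|(\mathbf Y-\mathbf X_{\boldsymbol j}\boldsymbol\Theta_{\boldsymbol j})\mathbf Q_g\|^2\right\}.$$

Least squares minimizes all the norms simultaneously. Minimizing next over the $\lambda_g$ gives

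$$\mathrm{GIC}_{\boldsymbol j}=n\sum_gq_g\log\frac{\|(\mathbf I_n-\mathbf P_{\boldsymbol j})\mathbf Y\mathbf Q_g\|^2}{nq_g}+np(\log2\pi+1)+d(k_{\boldsymbol j}p+G).$$

Write $\mathbf P_{\boldsymbol\omega}-\mathbf P_{\boldsymbol\omega\setminus j}=\boldsymbol u_j\boldsymbol u_j'$, where $\boldsymbol u_j$ is a unit vector orthogonal to every $\boldsymbol x_i$ with $i\ne j$. Define

$$\boldsymbol\mu_j=\boldsymbol\Sigma^{-1/2}\boldsymbol\Theta'\mathbf X'\boldsymbol u_j,\qquad \boldsymbol z_j=\mathbf Z'\boldsymbol u_j,\qquad B_g=\|(\mathbf I_n-\mathbf P_{\boldsymbol\omega})\mathbf Z\mathbf Q_g\|^2.$$

Since $\boldsymbol\Theta'\mathbf X'\boldsymbol u_j=(\boldsymbol x_j'\boldsymbol u_j)\boldsymbol\theta_j$, we have $\boldsymbol\mu_j=\mathbf 0$ for $j\notin\boldsymbol j_*$. Both $\|\boldsymbol z_j\|^2$ and $B_g$ are squared norms of orthogonal projections of $\mathbf Z$, so

$$\|\boldsymbol z_j\|^2\sim\chi^2_p,\qquad B_g\sim\chi^2_{mq_g}.\tag{2.2}$$

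From $\mathbf Y\mathbf Q_g=\lambda_g^{1/2}(\mathbf X\boldsymbol\Theta\boldsymbol\Sigma^{-1/2}+\mathbf Z)\mathbf Q_g$, the $g$th residual sum of squares is $\lambda_gB_g$ in the full model. It increases by $\lambda_g\|\mathbf Q_g(\boldsymbol\mu_j+\boldsymbol z_j)\|^2$ when $\boldsymbol x_j$ is deleted. Hence

$$\frac{T_j}{np}=L(\boldsymbol\mu_j+\boldsymbol z_j)-\frac dn,\qquad L(\boldsymbol v)=\frac1p\sum_gq_g\log\left(1+\frac{\|\mathbf Q_g\boldsymbol v\|^2}{B_g}\right).\tag{2.3}$$

We measure the strength of the $j$th variable by the nonrandom quantity

$$\Delta_j=\frac1p\sum_gq_g\log\left(1+\frac{\delta_{jg}^2}{mq_g}\right),\qquad\delta_{jg}^2=\|\mathbf Q_g\boldsymbol\mu_j\|^2.\tag{2.4}$$

Equivalently, $\delta_{jg}^2=\lambda_g^{-1}\mathrm{tr}\,\mathbf Q_g(\mathbf X\boldsymbol\Theta)'(\mathbf P_{\boldsymbol\omega}-\mathbf P_{\boldsymbol\omega\setminus j})\mathbf X\boldsymbol\Theta$. These are the noncentrality parameters of FS.

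The only tail estimate in the consistency proof is the following textbook bound (Wainwright (2019, Example 2.11)).

**Lemma 2.1.** *For $0<\varepsilon<1$, we have $\Pr(|\chi_\nu^2-\nu|\ge\varepsilon\nu)\le2e^{-\nu\varepsilon^2/8}$.*

*Proof.* For $|x|\le1/2$ we have $-x-\log(1-x)\le x^2$. Hence, for $|t|\le1/4$,

$$\mathrm E\,e^{t(\chi^2_\nu-\nu)}=\left\{\frac{e^{-2t}}{1-2t}\right\}^{\nu/2}\le e^{2\nu t^2}.$$

Apply Markov's inequality with $t=\pm\varepsilon/4$. $\square$

## 3. Approach to Consistency of KOO Methods

Suppose that $d>n/m$ and that $\Delta_j>8d/n$ for every $j\in\boldsymbol j_*$. Define $\kappa\in(0,1)$ by

$$\kappa=\frac{dm-n}{dm+n},\qquad\text{that is,}\qquad\frac dn=\frac{1+\kappa}{(1-\kappa)m}.\tag{3.1}$$

Let $\mathcal E$ be the event that

$$\|\boldsymbol z_j\|^2<(1+\kappa)p\ \text{ for all }j,\qquad|B_g-mq_g|<\kappa mq_g\ \text{ for all }g.$$

By (2.2), Lemma 2.1 and the union bound,

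$$\Pr(\mathcal E^c)\le2ke^{-p\kappa^2/8}+2Ge^{-m\kappa^2/8}.\tag{3.2}$$

We now work on $\mathcal E$, where the argument is deterministic.

Using $\log(1+x)\le x$ and $\sum_g\|\mathbf Q_g\boldsymbol z_j\|^2=\|\boldsymbol z_j\|^2$, we obtain, for every $j\in\boldsymbol\omega$,

$$L(\boldsymbol z_j)\le\frac1p\sum_g\frac{q_g\|\mathbf Q_g\boldsymbol z_j\|^2}{B_g}\le\frac{\|\boldsymbol z_j\|^2}{(1-\kappa)mp}<\frac dn.\tag{3.3}$$

If $j\notin\boldsymbol j_*$, then $\boldsymbol\mu_j=\mathbf 0$, so $T_j<0$ by (2.3).

If $j\in\boldsymbol j_*$, put $a_g=\|\mathbf Q_g(\boldsymbol\mu_j+\boldsymbol z_j)\|^2/B_g$ and $b_g=\|\mathbf Q_g\boldsymbol z_j\|^2/B_g$. The inequality $\|\boldsymbol v-\boldsymbol w\|^2\le2\|\boldsymbol v\|^2+2\|\boldsymbol w\|^2$ gives $\delta_{jg}^2\le2B_g(a_g+b_g)$. Since $B_g<2mq_g$,

$$1+\frac{\delta_{jg}^2}{mq_g}\le1+4a_g+4b_g\le(1+a_g)^4(1+b_g)^4.$$

Taking logarithms and summing with weights $q_g/p$, we get

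$$\Delta_j\le4L(\boldsymbol\mu_j+\boldsymbol z_j)+4L(\boldsymbol z_j).\tag{3.4}$$

By (3.3) it follows that $L(\boldsymbol\mu_j+\boldsymbol z_j)>\Delta_j/4-d/n>d/n$, so $T_j>0$.

Thus $\widehat{\boldsymbol j}=\boldsymbol j_*$ on $\mathcal E$, and we have proved the following.

**Theorem 3.1.** *Consider the model (1.1) with a covariance structure (2.1). If $d>n/m$ and $\Delta_j>8d/n$ for all $j\in\boldsymbol j_*$, then, with $\kappa$ given by (3.1),*

$$\Pr(\widehat{\boldsymbol j}\ne\boldsymbol j_*)\le2ke^{-p\kappa^2/8}+2Ge^{-m\kappa^2/8}.$$

## 4. Asymptotic Consistency under the Three Covariance Structures

We take the following assumptions from FS.

**A1:** $\boldsymbol j_*\subset\boldsymbol\omega$ is a fixed finite set.

**A2:** $n,p,k\to\infty$, with $p/n\to c_1\in(0,1)$, $k/n\to c_2\in[0,1)$ and $c_1+c_2<1$.

**A3:** For each $j\in\boldsymbol j_*$, the following quantity has a positive limit $\eta_j^2$:

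- $\delta_{j1}^2/(np)$, under the scalar or uniform structure;
- $p^{-1}\sum_{g=1}^p\log(1+\delta_{jg}^2/m)$, under the diagonal structure.

Each of the conditions A3v, A3b and A3u of FS contains the corresponding case of A3. Their remaining clauses are not needed.

The penalty conditions A4v, A4b and A4u of FS are printed as $d=O(n^a)$, $0<a<1$, together with a lower bound. This bound is $d>n/(m-2/p)$ in the scalar case and $d>n/(m-2)$ in the other two, and it tends to $1/(1-c_2)$. After (4.11), (5.11) and (6.9), FS also use that the inverse square of $d/n$ minus a term of order $1/n$ is $O(n^{2(1-a)})$. This amounts to $d\asymp n^a$. We assume only

**A4:** $n/m<d=o(n)$ and $n\kappa^2/\log(k+G)\to\infty$.

If $\liminf d>1/(1-c_2)$, then A2 gives $\liminf dm/n>1$, and so $\liminf\kappa>0$. Since $k+G=O(n)$, A4 therefore holds for every $d=o(n)$ with $\liminf d>1/(1-c_2)$.

It remains to check the hypotheses of Theorem 3.1. Let $j\in\boldsymbol j_*$. Under the diagonal structure, A3 says exactly that $\Delta_j\to\eta_j^2>0$. Under the other two structures $q_1/p\to1$, and the first term of (2.4) gives

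$$\Delta_j\ge\frac{q_1}p\log\left(1+\frac{\delta_{j1}^2}{mq_1}\right)\to\log\left(1+\frac{\eta_j^2}{1-c_2}\right)>0.$$

As $\boldsymbol j_*$ is finite and $d/n\to0$, we eventually have $\Delta_j>8d/n$ for all $j\in\boldsymbol j_*$. By A2, there is a constant $c>0$ such that $\min(p,m)\ge8cn$ for large $n$. Theorem 3.1 then yields

$$\Pr(\widehat{\boldsymbol j}\ne\boldsymbol j_*)\le2(k+G)e^{-cn\kappa^2},$$

which tends to zero by A4. We have obtained the three theorems of FS in the following form.

**Theorem 4.1.** *Let $\boldsymbol\Sigma$ in (1.1) have the scalar, diagonal or uniform structure, and assume A1–A4. Then the KOO method (1.2) for that structure is consistent. In particular, under A1–A3 it is consistent whenever $d=o(n)$ and $\liminf d>1/(1-c_2)$, and hence whenever $d\asymp n^a$ with $0<a<1$.*

For example, under A1–A3 the BIC penalty $d=\log n$ gives consistency, and so does the AIC penalty $d=2$ if $c_2<1/2$.

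## 5. Inconsistency for Penalties near the Lower Bound

In this section we show that A4 cannot be replaced by the printed inequalities of FS alone.

**Proposition 5.1.** *Consider the model (1.1) with a covariance structure (2.1). Assume A1, A2 and $d>n/m$.*

*(1) If $n\kappa^2=O(1)$, then $\limsup\Pr(\widehat{\boldsymbol j}=\boldsymbol j_*)<1$.*

*(2) If the columns of $\mathbf X$ are orthogonal and $n\kappa^2=o(\log k)$, then $\Pr(\widehat{\boldsymbol j}=\boldsymbol j_*)\to0$.*

*Proof.* Fix $j\notin\boldsymbol j_*$, and put $A_g=\|\mathbf Q_g\boldsymbol z_j\|^2\sim\chi^2_{q_g}$. The variables $A_1,\dots,A_G,B_1,\dots,B_G$ are independent, because they come from mutually orthogonal projections of $\mathbf Z$. With $y_g=(A_g+B_g)/(mq_g)$, the inequalities $\log(1+x)\ge x/(1+x)$ and $1/y\ge2-y$ give

$$mq_g\log(1+A_g/B_g)\ge A_g/y_g\ge A_g(2-y_g).$$

Summing over $g$, we have $mpL(\boldsymbol z_j)\ge\|\boldsymbol z_j\|^2-R_j$, where

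$$R_j=\sum_gA_g\left(\frac{B_g}{mq_g}-1\right)+\sum_g\frac{A_g^2}{mq_g}.$$

Since $\mathrm EA_g^2\le3q_g^2$, the first sum has mean zero and variance at most $6p/m$. The second is nonnegative, with mean at most $3p/m$. Thus $\mathrm E|R_j|=O(1)$ and $\Pr(R_j>\sqrt{2p})=O(p^{-1/2})$, uniformly in $j$.

By (2.3) and (3.1), $j$ is selected if and only if $mpL(\boldsymbol z_j)>p+2p\kappa/(1-\kappa)$. It is therefore selected when $R_j\le\sqrt{2p}$ and the event

$$F_j=\left\{\frac{\|\boldsymbol z_j\|^2-p}{\sqrt{2p}}>x\right\},\qquad x=\frac{\sqrt{2p}\,\kappa}{1-\kappa}+1,$$

occurs. The Berry–Esseen theorem (Feller (1971, Section XVI.5)), applied to a sum of $p$ independent $\chi_1^2$ variables, gives $\Pr(F_j)=1-\Phi(x)+O(p^{-1/2})$ uniformly in $x$. Here $\Phi$ is the standard normal distribution function.

In case (1), $x$ is bounded. Hence $j$ is selected with probability bounded away from zero.

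In case (2), $x^2=o(\log k)$, so $1-\Phi(x)\ge\Phi'(x+1)=k^{-o(1)}$. Since $k=O(p)$, we have $\Pr(F_j)\ge k^{-1/8}$ for large $n$. The $\boldsymbol u_j$ are now orthonormal, so the $F_j$ are independent. Using $N=\lceil k^{1/4}\rceil$ indices outside $\boldsymbol j_*$, we obtain

$$\Pr(\widehat{\boldsymbol j}=\boldsymbol j_*)\le(1-k^{-1/8})^N+O(Np^{-1/2})\to0.\qquad\square$$

The penalty $d=n/(m-3)$ satisfies the printed inequalities in A4v, A4b and A4u, and it has $\kappa=3/(2m-3)$. By part (1), it is inconsistent under all three structures, however strong the signals are.

Part (2) shows that, for a result valid for all designs, the order $\log(k+G)$ in A4 cannot be lowered in the scalar and uniform cases. The same holds in the diagonal case when $\log k\asymp\log n$.

## 6. Concluding Remarks

We have reduced the three consistency theorems of FS, with the penalty condition made precise by A4, to the tail bound (3.2) and the inequalities (3.3) and (3.4). The underlying result, Theorem 3.1, holds for finite samples and for every structure (2.1). It requires neither $p+k<n$ nor a bound on the size of $\boldsymbol j_*$.

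Normality enters Sections 3 and 4 only through (3.2). Suppose instead that the entries of $\mathbf Z$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$, and keep the same criterion. Let $\boldsymbol\Pi$ be an orthogonal projection of rank $\nu$. The Hanson–Wright inequality (Rudelson and Vershynin (2013, Theorem 1.1)) gives

$$\Pr\left(\left|\|\boldsymbol\Pi\,\mathrm{vec}\,\mathbf Z\|^2-\nu\right|\ge\varepsilon\nu\right)\le2e^{-c_K\nu\varepsilon^2},\qquad0<\varepsilon<1,$$

where $c_K>0$ depends only on $K$. Taking $\boldsymbol\Pi=\mathbf I_p\otimes\boldsymbol u_j\boldsymbol u_j'$ and $\boldsymbol\Pi=\mathbf Q_g\otimes(\mathbf I_n-\mathbf P_{\boldsymbol\omega})$ yields (3.2) with $c_K$ in place of $1/8$. Thus Theorem 4.1 also holds for such errors, which settles one case of the non-normal extension left open in FS.

The autoregressive structure, also left open there, is not of the form (2.1) and is not covered by this argument.

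## References

[1] Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2023). KOO approach for scalable variable selection problem in large-dimensional regression. arXiv:2303.17230.

[2] Bai, Z., Fujikoshi, Y. and Hu, J. (2018). Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate linear regression. arXiv:1810.12609.

[3] Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, **81**, 425–455.

[4] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

[5] Fujikoshi, Y. and Sakurai, T. (2022). High-dimensional consistencies of KOO methods for selection of variables in multivariate linear regression models with covariance structures. *Hiroshima Statistical Research Group*, TR 22-07.

[6] Nishii, R., Bai, Z. D. and Krishnaiah, P. R. (1988). Strong consistency of the information criterion for model selection in multivariate analysis. *Hiroshima Math. J.*, **18**, 451–462.

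[7] Obozinski, G., Wainwright, M. J. and Jordan, M. I. (2011). Support union recovery in high-dimensional multivariate regression. *Ann. Statist.*, **39**, 1–47.

[8] Oda, R. and Yanagihara, H. (2020). A fast and consistent variable selection method for high-dimensional multivariate linear regression with a large number of explanatory variables. *Electron. J. Stat.*, **14**, 1386–1412.

[9] Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, **18**, no. 82, 1–9.

[10] Sakurai, T. and Fujikoshi, Y. (2020). Exploring consistencies of information criterion and test-based criterion for high-dimensional multivariate regression models under three covariance structures. In *Festschrift in Honor of Dietrich von Rosen* (eds. T. Holgersson and M. Singull), 313–334, Springer.

[11] Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.

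[12] Zhao, L. C., Krishnaiah, P. R. and Bai, Z. D. (1986). On detection of the number of signals in presence of white noise. *J. Multivariate Anal.*, **20**, 1–25.
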